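# Linear Convergence Does Not Erase the Privacy Loss of Compressed Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CDP-NES algorithm of Chen, Huo, Ding, Dey and Shi converges linearly to a neighborhood of the Nash equilibrium (NE), yet its privacy budget grows with the number of iterations $K$. We ask whether this growth is needed against an observer who sees only the output. For strongly monotone games and lossless communication it is not. We prove that each of the algorithm's two generalizations, restricted monotonicity and general compressors, removes this benefit. Under restricted strong monotonicity, the output can carry the whole pure privacy budget of the transcript, even with scalar actions. For approximate privacy and $d$-dimensional actions, the output requires the same order of noise as the transcript for $e^{cd}$ iterations, and this exponential order is sharp. The same lower bound holds in a strongly monotone game under a Lipschitz compressor of arbitrarily small relative error. Compression can therefore raise the noise required for output privacy by a factor exponential in the dimension.

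## I. INTRODUCTION

Players who seek an NE over a network exchange estimates of the joint action, and these estimates reveal their cost functions. Differential privacy (DP) limits the disclosure, either through additive noise [2] or through random quantization [3]–[5]. Compression has also been used as a source of privacy in distributed optimization [6].

Chen et al. [1] combined constant Laplace noise with difference compression in the CDP-NES algorithm. Their analysis admits every compressor of bounded relative error, and it needs only restricted strong monotonicity [7]. It protects all transmitted messages, with a noise scale proportional to $K$. If the links are encrypted and only the result is published, this seems wasteful. A linearly convergent iteration forgets its initial error, so one expects it to forget old gradients as well.

This expectation is known as privacy amplification by iteration [8]. It is established for contractive or nonexpansive updates [8]–[11]. Without convexity, there are horizon-independent bounds on bounded domains [12], [13] and bounds obtained from ergodicity [14]. On the negative side, Annamalai [15] designed a loss that stores a running likelihood ratio in the digits of the iterate. Its gradient is discontinuous, and its iterates do not approach a solution. These results leave open whether a Lipschitz iteration that contracts toward its solution at a dimension-free rate can keep accumulating information. They also do not address difference compression.

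We settle both points for CDP-NES. The main contributions are as follows.

- For pure DP, hiding the transcript gains essentially nothing. On every strongly connected graph, scalar games attain the transcript budget at the output, up to a factor $1-O(\eta)$, where $\eta$ is the gradient stepsize. This holds for every $K$ (Theorem 2).
- For approximate DP and restricted strongly monotone games, we determine the required noise up to constants for $K\le e^{cd}$. The noise needed to cover all horizons is exponential in $d$ (Theorem 3). Under strong monotonicity it does not depend on $d$ (Theorem 1).
- An arbitrarily accurate compressor causes the same growth in a strongly monotone game, even though the NE does not depend on the private data (Theorem 4).

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_i$ is a unit vector, $\mathbf 1$ is the all-ones vector, $t^+=\max\{t,0\}$, and $\mathrm i=\sqrt{-1}$. Matrices act blockwise on stacks of vectors. The law $\mathrm{Lap}(\theta)$ has density $e^{-|t|/\theta}/(2\theta)$. The positive constants $c,C$ may change from line to line. They may depend on the fixed parameters $W,\gamma,\eta,\alpha,\mu,L,\varrho$ introduced below, but never on $d,K,\theta,M,\epsilon,\delta$. Constants that multiply $\eta$ do not depend on $\eta$.

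## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents on a strongly connected directed graph. Its weight matrix $W$ is row-stochastic with positive diagonal. Let $\pi$ be the stationary distribution of $W$, label the agents so that $\pi_1\ge\pi_2\ge\cdots$, and put $\beta=2\pi_1/\pi_2$.

### B. Compressors

A compressor $\mathcal C$ has *relative error* $\varrho$ if $\mathbb E\|\mathcal C(z)-z\|^2\le\varrho^2\|z\|^2$ for all $z$. For $\varrho<1$, every such compressor satisfies [1, Assumption 2]. Communication is *lossless* if $\mathcal C(z)=z$.

### C. Games

Agent $i$ chooses $x_i\in\mathbb R^d$ and has a cost $J_i$ that is strongly convex and continuously differentiable in $x_i$. Write $F_i=\nabla_iJ_i$ and $F=(F_1,\dots,F_n)$. Fix $0<\mu\le1/4$ and $L\ge\max\{13,\beta^2+\beta\}$, and let every $F_i$ be $L$-Lipschitz.

**Definition 1.** A game is *strongly monotone* if

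$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\quad\text{for all }x,y .$$

It is *restricted strongly monotone* if it has an NE $x^\star$ and this inequality holds for $y=x^\star$ and all $x$.

### D. Differential Privacy

**Definition 2.** Two games are *adjacent* if they differ only in the cost of one agent $i$, and $\sup_x\|F_i(x)-F_i'(x)\|_1\le M$. A random variable $Y$ is $(\epsilon,\delta)$-DP on a class of games if

$$\Pr\{Y\in\mathcal O\}\le e^\epsilon\,{\Pr}'\{Y\in\mathcal O\}+\delta$$

for all adjacent games in the class and all measurable $\mathcal O$. The case $\delta=0$ is called $\epsilon$-DP.

The analysis in [1] bounds the gradients themselves. On an unbounded action space this is incompatible with Definition 1, so we bound their difference. Our $M$ corresponds to $2M$ in [1].

In statements about $(\epsilon,\delta)$-DP with $\epsilon,\delta>0$, we assume

$$\epsilon\le1,\qquad \ell:=\ln(\epsilon/\delta)\ge3 .$$

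## III. THE CDP-NES ALGORITHM

Let $x_{ij}\in\mathbb R^d$ be agent $i$'s estimate of action $j$. Let $X=(x_{ij})$, with rows $x_{(i)}$, and let $\tilde F(X)$ be block diagonal with blocks $F_i(x_{(i)})$. Fix $\gamma\in(0,1/2)$ and $\alpha\in(0,1]$, and put $\tau=\gamma\eta$. Starting from public values $X^0,H^0$, the algorithm of [1] iterates

$$
\begin{aligned}
\tilde X^k&=X^k+\xi^k,\qquad \hat X^k=H^k+\mathcal C(\tilde X^k-H^k),\\
H^{k+1}&=(1-\alpha)H^k+\alpha\hat X^k,\\
X^{k+1}&=\tilde X^k-\gamma(I-W)\hat X^k-\tau\tilde F(X^k).
\end{aligned}\tag{1}
$$

The compressor acts row by row, and the noise entries are independent $\mathrm{Lap}(\theta)$ variables. The output is $X^K$. Our problem is to find how large $\theta$ must be to protect it.

The matrix $P=(1-\gamma)I+\gamma W$ is invertible and has diagonal entries above $1/2$. With lossless communication, (1) reduces to

$$X^{k+1}=T(X^k)+P\xi^k,\qquad T(X)=PX-\tau\tilde F(X).\tag{2}$$

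## IV. CONVERGENCE ANALYSIS

Let every row of $X^\star$ equal $x^\star$, and define $\|X\|_\pi^2=\sum_{i,j}(\pi_i/\pi_j)\|x_{ij}\|^2$. The following estimate is of the kind used in [7], [16].

**Lemma 1.** There is $\eta_0=\eta_0(W,\gamma,\mu,L)>0$ such that, for $\eta\le\eta_0$,

$$\|T(X)-T(Y)\|_\pi\le(1-c\eta)\|X-Y\|_\pi .$$

This holds for all $X,Y$ in a strongly monotone game. It holds for all $X$ and $Y=X^\star=T(X^\star)$ in a restricted strongly monotone game.

*Proof:* Split $D=X-Y$ orthogonally into $\mathbf 1\pi^\top D$ and $D_\perp$. Jensen's inequality gives $\sum_i\pi_i(Pv)_i^2\le\sum_i\pi_iv_i^2$, with equality only for constant $v$. Hence $\|PD\|_\pi^2\le\|D\|_\pi^2-c\|D_\perp\|_\pi^2$.

Replacing $PD$, $X$ and $Y$ by their $\pi$-averages changes $\langle PD,\tilde F(X)-\tilde F(Y)\rangle_\pi$ by at most $C\|D\|_\pi\|D_\perp\|_\pi$. By Definition 1 and Young's inequality, this inner product is at least $c\|D\|_\pi^2-C\|D_\perp\|_\pi^2$. Therefore

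$$\|T(X)-T(Y)\|_\pi^2\le(1-c\tau+C\tau^2)\|D\|_\pi^2-(c-C\tau)\|D_\perp\|_\pi^2,$$

with constants independent of $\eta$. ∎

From now on $\eta\le\eta_0$, where $\eta_0$ is decreased as needed and in particular $\tau L\le1/2$. For both classes of games, (2) converges linearly to a neighborhood of the NE of radius $O(\theta\sqrt d)$, at a rate independent of $d$.

The same holds for (1) when $\varrho$ is small. The noiseless lossless iteration contracts $\|X-X^\star\|_\pi+c\|H-X^\star\|_\pi$ for small $c$. Compression adds at most $C\varrho(\|X-X^\star\|+\|H-X^\star\|+\|\xi\|)$ to it in expectation.

## V. PRIVACY ANALYSIS

### A. Supporting Lemma

We first record what composition gives.

**Lemma 2.**

(a) For any compressor, $(\tilde X^0,\dots,\tilde X^K)$ and all messages are jointly $(\epsilon,\delta)$-DP if $\theta\ge CM\sqrt{K\ell}/\epsilon$.

(b) With lossless communication, the same condition protects $X^K$. If also $d=1$, then $X^K$ is $\epsilon$-DP with

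$$\epsilon=\frac{(K+C)\,\gamma\eta M}{(1-\gamma\eta L)\,\theta}.$$

*Proof:* See Appendix A.

### B. Main Results

The first theorem is the baseline. It applies the usual contraction argument [8].

**Theorem 1.** Let communication be lossless. On the strongly monotone games and for every $K$, the output $X^K$ is $(\epsilon,\delta)$-DP if $\theta\ge CM\sqrt\ell/\epsilon$. It is $\epsilon$-DP if $\theta\ge CM\sqrt d/\epsilon$.

*Proof:* See Appendix A.

Restricted monotonicity gives the same convergence guarantee, but not the same privacy.

**Theorem 2.** Let $d=1$ and let communication be lossless. There is a family of restricted strongly monotone games, all of them also monotone, with the following property. For every $X^0$, $\theta$ and $K\ge1$, if $X^K$ is $\epsilon$-DP on this family, then

$$\epsilon\ge(1-C\eta)\,\frac{\gamma\eta KM}{\theta}.$$

*Proof:* See Appendix B.

**Remark 1.** The quantity $\gamma\eta KM/\theta$ is the transcript budget of [1, Theorem 2]. By Lemma 2(b), the worst-case loss of the output per iteration is $(1+O(\eta))\gamma\eta M/\theta$ for large $K$. The proof uses rare events far from the initial point. The next two theorems use typical runs that start within $O(\theta\sqrt d)$ of the NE.

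Those theorems concern the range

$$\ell\le c\min\{K,d\},\qquad K\le e^{cd}.\tag{3}$$

Their observer sees only $\tilde x^K_{21}$, which is agent 2's final estimate of action 1 with fresh noise added. Lower bounds for this observer also apply to one who sees $X^K$.

**Theorem 3.** Let communication be lossless.

(a) Assume (3). For every $\theta$, there is a family of restricted strongly monotone games with $\|x^\star\|\le C\theta\sqrt d$ and the following property. If $X^0=0$ and $\tilde x^K_{21}$ is $(\epsilon,\delta)$-DP on this family, then

$$\theta\ge c\,M\sqrt{K\ell}/\epsilon.\tag{4}$$

(b) Let $0<\delta\le1$ and $\theta\ge Me^{Cd}/\delta$. Then, for every $K$, the output $X^K$ is $(0,\delta)$-DP on the restricted strongly monotone games with $\|X^0-X^\star\|\le\theta e^d$.

*Proof:* See Appendices C and D.

**Theorem 4.** Fix any $\varrho\in(0,1/2]$ and assume (3). For every $\theta$, there exist

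- a deterministic $13$-Lipschitz compressor with $\|\mathcal C(z)-z\|\le\varrho\|z\|$,
- initial values $X^0,H^0$ of norm at most $C\theta\sqrt d$, and
- a family of strongly monotone games, all with NE $x^\star=0$,

such that $(\epsilon,\delta)$-DP of $\tilde x_{21}^K$ on this family implies (4).

*Proof:* See Appendices C and E.

**Remark 2.** The bound (4) matches Lemma 2, so a single estimate needs the same order of noise as the entire transcript. Fix $\epsilon,\delta$ and let $d$ grow. The noise needed to protect the output for all horizons is as follows, with initial errors bounded as in Theorem 3(b).

| Games | Communication | Noise scale |
|---|---|---|
| strongly monotone | lossless | $O(M)$ |
| restricted strongly monotone | lossless | $Me^{\Theta(d)}$ |
| strongly monotone | worst compressor of relative error $\varrho$ | at least $Me^{cd}$ |

**Remark 3.** Compression inside (1) is not post-processing, because its error is fed back into the state. In Theorem 4, constant noise keeps the compressor's input at norm of order $\theta\sqrt d$. The compressor may therefore withhold a vector of norm of order $\varrho\theta\sqrt d$, which far exceeds the noise in any fixed direction. That vector serves as a memory. Restricted monotonicity leaves the same room to the game mapping. Storing a running statistic in the iterate is the idea of [15]. The work here is to store it with bounded state and bounded Lipschitz constants, while losing only a constant factor in precision.

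## VI. CONCLUSION AND FUTURE WORK

Linear convergence of CDP-NES does not make its output more private than its transcript. Output privacy benefits from contraction between pairs of trajectories, and either restricted monotonicity or a small relative compression error can remove that benefit.

Our results are worst-case statements for a fixed network and fixed stepsizes. The instances in Theorems 3 and 4 are built for the given noise scale, and the compressor is purpose-built. They show that the assumptions of [1] alone cannot support a better guarantee in the stated ranges. Whether the standard compressors have a comparable memory inside (1) is not decided here.

## VII. APPENDIX

### A. Proofs of Lemma 2 and Theorem 1

Shifting a Laplace vector by $v$ changes its log-density by at most $\|v\|_1/\theta$. By [17], a log-likelihood ratio bounded in absolute value by $s$ gives Rényi divergence at most $\lambda s^2/2$ at each order $\lambda>1$. Such bounds add under adaptive composition. Applying this coordinatewise, adaptive shifts with $\|v_k\|\le\Delta_k$ give divergence at most $\lambda s^2/2$, where $s^2=\sum_k\Delta_k^2/\theta^2$.

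This implies $(\epsilon,\delta)$-DP when $s\le\epsilon/(2\sqrt\ell)$. Indeed, for the privacy loss $Z$ and $t=2\ell/\epsilon$,

$$\mathbb E(1-e^{\epsilon-Z})^+\le t^{-1}\mathbb Ee^{t(Z-\epsilon)}\le t^{-1}e^{t^2s^2-t\epsilon}\le\epsilon e^{-\ell}=\delta .$$

*Lemma 2:* Condition on the compressor's randomness and on $\tilde X^0,\dots,\tilde X^{k-1}$. Under two adjacent games, the values of $X^k$ are then determined and differ in one diagonal block. The norm $\Delta_k$ of this difference satisfies $\Delta_0=0$ and $\Delta_{k+1}\le\tau(M+L\Delta_k)$. Hence $\Delta_k\le\Delta:=\tau M/(1-\tau L)$, which proves (a).

For (b), release $\tilde X^0,\dots,\tilde X^{K-2}$ and then

$$P^{-1}X^K=P^{-1}T(X^{K-1})+\xi^{K-1}.\tag{5}$$

The last shift has norm at most $C\Delta$. Composition gives both claims. ∎

*Theorem 1:* Give two adjacent games the same noises $\xi^0,\dots,\xi^{K-2}$. By Lemma 1, $\|X^k-X'^k\|\le CM$ for $k<K$. Conditional on these noises, (5) is a single Laplace mechanism. Its shift has Euclidean norm at most $CM$ and $1$-norm at most $CM\sqrt d$. ∎

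### B. Proof of Theorem 2

We construct a cone in which the iteration conserves a linear functional of the state. The cheapest way for the noise to make this functional large stays in the cone, and there every gradient perturbation is retained.

*The games:* Let $g(s,t)=\min\{s^+/4,t^+\}$. For $a\ge0$, set

$$F_1=x_1-g(x_1,\beta x_2)-a,\qquad F_2=\beta(\beta x_2-x_1),\qquad F_j=x_j\quad(j\ge3).$$

Each $F_i$ is $L$-Lipschitz and has slope at least $3/4$ in $x_i$, so it comes from an admissible cost. On the linear pieces, the Jacobian of $(F_1,F_2)$ has second row $(-\beta,\beta^2)$ and first row $(1,0)$, $(3/4,0)$ or $(1,-\beta)$. Each symmetric part is positive semidefinite, so $F$ is monotone.

The NE has $x_1=\beta x_2=4a/3$. Put $u=x_1-4a/3$ and $v=\beta x_2-4a/3$. Then $\min\{u,v\}/4\le g-a/3\le u^+/4$. The first two agents contribute

$$u^2+v^2-uv-u(g-a/3)\ge(u^2+v^2)/4$$

to $\langle F(x),x-x^\star\rangle$. Since $\beta\ge1$, the game is restricted strongly monotone.

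*The conserved functional:* Let $z=(x_{\cdot1},\beta x_{\cdot2})\in\mathbb R^{2n}$, and let $\xi^k$ denote the noise in these two columns. Then

$$z^{k+1}=\Phi(z^k)+\tau ae_{11}+N\xi^k,\qquad N=\mathrm{diag}(P,\beta P),$$

where

$$
\begin{aligned}
\Phi(z)_{\cdot1}&=Pz_{\cdot1}+\tau e_1\big(g(z_{11},z_{12})-z_{11}\big),\\
\Phi(z)_{\cdot2}&=Pz_{\cdot2}+\tau\beta^2e_2(z_{21}-z_{22}).
\end{aligned}
$$

The map $\Phi$ is Lipschitz, positively homogeneous and order preserving. Replacing $g$ by $z_{12}$ gives an irreducible stochastic matrix $B$, and

$$\Phi(z)=Bz-\tau(z_{12}-z_{11}/4)^+e_{11}\qquad\text{for }z\ge0.\tag{6}$$

Let $p$ be the stationary distribution of $B$. The stationarity equations give $p_{\cdot j}^\top(I-W)=O(\eta)$ and $p_{11}=\beta^2p_{22}$. With $m_j=\sum_ip_{ij}$, it follows that $p_{ij}=m_j\pi_i+O(\eta)$ and $\beta m_2=m_1/2+O(\eta)$. Thus $w=N^\top p$ satisfies

$$w_{i1}=m_1\pi_i+O(\eta),\qquad w_{i2}=m_1\pi_i/2+O(\eta).$$

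For small $\eta$, the largest entry $\bar w$ of $w$ occurs at some index $(i_*,1)$, and $p_{11}/\bar w\ge1-C\eta$.

*Upper tail for $a=0$:* By (6) and order preservation, $z^k$ is bounded above by the linear recursion with matrix $B$, started at $|z^0|$ and driven by $N|\xi^k|$. Therefore $p^\top z^K\le p^\top|z^0|+\bar w\sum_{k<K}\|\xi^k\|_1$. The sum has a gamma distribution with scale $\theta$. For fixed $R>0$ and $R_0$, as $t\to\infty$,

$$\Pr\nolimits_0\{p^\top z^K\ge tR-R_0\}\le e^{-tR/(\theta\bar w)+o(t)}.\tag{7}$$

*A path in the cone:* Consider the deterministic path with $z^0=0$, $a=M$ and $\xi^k=\sigma_ke_{i_*1}$, where $\sigma_k\ge0$. Let

$$k_*=\min\{t\ge1:(P^t)_{1i_*}>0\}\le n .$$

The value $\sigma_k$ cannot affect agent 1 before time $k+k_*$. It cannot affect $z_{12}$ before time $k+k_*+1$, because passing between the columns takes an extra step at one agent. Since $g\ge0$, we also have $z_{11}^{k+k_*}\ge c\sigma_k$.

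We may therefore choose $\sigma_0,\sigma_1,\dots$ successively so that $z_{11}^k\ge4z_{12}^k$ for $k\ge k_*$. For $k<k_*$, the entry $z_{12}^k$ is unaffected by these choices and is at most $k\tau M$. By (6),

$$p^\top z^K\ge R:=\bar w\sum_{k<K}\sigma_k+\tau Mp_{11}(K-n^2\tau).$$

*Conclusion:* Take $a=tM$ for a large integer $t$, with the actual initial state. The noise lies within distance $1$ of $t$ times the chosen noise path with probability $\exp(-t\sum_{k<K}\sigma_k/\theta-O(1))$. On this event, homogeneity and the Lipschitz property give $p^\top z^K\ge tR-R_0$, where $R_0$ does not depend on $t$.

The games $a=0$ and $a=tM$ are joined by $t$ adjacent pairs, so $\Pr_{tM}\le e^{t\epsilon}\Pr_0$. Comparing with (7) and letting $t\to\infty$ gives

$$\epsilon\ge\frac{\tau M}{\theta}\,\frac{p_{11}}{\bar w}\,(K-n^2\tau)\ge(1-C\eta)\frac{\tau KM}{\theta}.\qquad∎$$

### C. A Memory in a Stable Feedback Loop

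Theorems 3(a) and 4 share one construction. A *rotor* turns at a mean speed that depends on the private parameter, and a *counter* records its total angle.

#### 1) The rotor noise

Let $m=\lfloor(d-1)/3\rfloor\ge3$, and define $\mathfrak r:\mathbb R^m\to\mathbb C$ by

$$\mathfrak r(x)=\sqrt{2/m}\,\sum_{l=0}^{m-1}e^{\mathrm i\pi l/m}x_l .$$

In this subsection $\pi$ is the circle constant. The real and imaginary parts of $\mathfrak r$ are orthonormal functionals, so its adjoint $\mathfrak r^*$ is an isometry and $\mathfrak r\mathfrak r^*$ is the identity.

**Lemma 3.** Let $\xi\in\mathbb R^m$ have independent $\mathrm{Lap}(\theta)$ entries, and let $U$ be an independent uniform angle. The total variation distance between $\mathfrak r(\xi)$ and $e^{\mathrm iU}\mathfrak r(\xi)$ is at most $Ce^{-m/2}$.

*Proof:* Rescale to $\sum_le^{\mathrm i\pi l/m}\xi_l/\theta$. Write the frequency as $se^{\mathrm i\phi}$, with $s^2=4t/(1-t)^2$ and $0\le t<1$. Since $1+s^2\cos^2\vartheta=|1+te^{2\mathrm i\vartheta}|^2/(1-t)^2$, the characteristic function is

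$$\prod_{l}\frac1{1+s^2\cos^2(\pi l/m-\phi)}=\frac{(1-t)^{2m}}{|1-(-t)^me^{-2\mathrm im\phi}|^2}.$$

Its oscillation in $\phi$ is at most $4t^m(1-t)^{2m-2}$. Also $s\,ds=2(1+t)(1-t)^{-3}dt$ and $t(1-t)^2\le4/27$. By Fourier inversion, the two densities differ by at most $C(4/27)^m$. Integrate this over the disk of radius $2^{m/2}$. Outside the disk, use Markov's inequality with the second moment $2m$. ∎

#### 2) The feedback map

Split $x\in\mathbb R^d$ as $(x_{\mathsf I},x_{\mathsf R},x_{\mathsf C},x_{\mathsf N})$, with dimensions $1$, $m$, $m$ and at least $m$. These blocks hold the input, the rotor, the counter and pure noise. Put $A=\varrho\theta\sqrt m/100$ and $\bar K=\lfloor e^{c_0d}\rfloor$, where the small constant $c_0$ is fixed in the proof of Lemma 5.

For large $d$, Hoeffding's inequality and a union bound give vectors $u_j\in\{\pm m^{-1/2}\}^m$, $|j|\le\bar K$, with $|\langle u_j,u_l\rangle|\le1/20$ for $j\ne l$. Let $\Gamma:[-\bar K,\bar K]\to\mathbb R^m$ interpolate $\Gamma(j)=u_j$ linearly, and put $|v|_u=\max_j|\langle u_j,v\rangle|$.

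Let $\mathcal T$ consist of those $x$ for which $|\mathfrak r(x_{\mathsf R})|\ge A/2$ and some argument $\phi\in[-\bar K,\bar K]$ of $\mathfrak r(x_{\mathsf R})$ satisfies

$$|x_{\mathsf C}/A-\Gamma(\phi)|_u\le1/10 .$$

Let $\mathcal T_0=\{x:|\mathfrak r(x_{\mathsf R})|\le A/8\}$.

**Lemma 4.** The number $\phi=\phi(x)$ is unique on $\mathcal T$. There is a $12$-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$ that vanishes on $\mathcal T_0$, has zero $\mathsf I$ and $\mathsf N$ blocks, and satisfies $\|G(x)\|\le\varrho\|x_{\mathsf N}\|$. For $x\in\mathcal T$ with $\|x_{\mathsf N}\|\ge2A/\varrho$,

$$G(x)=A\Big(0,\ \mathfrak r^*\big(e^{\mathrm i\phi(x)+\mathrm i(\theta/A)\cos(x_{\mathsf I}/\theta)}\big),\ \Gamma(\phi(x)),\ 0\Big).\tag{8}$$

*Proof:* Take $x,x'\in\mathcal T$ with admissible angles $\phi,\phi'$. Then $A|e^{\mathrm i\phi}-e^{\mathrm i\phi'}|\le2\|x-x'\|$, so the rotor blocks in (8) differ by at most $3\|x-x'\|$.

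If $|\phi-\phi'|\le\pi$, the counter blocks differ by at most $2A|\phi-\phi'|\le2\pi\|x-x'\|$. Otherwise, let $j$ be an integer nearest to $\phi$. Then

$$\langle u_j,x_{\mathsf C}-x'_{\mathsf C}\rangle/A\ge\tfrac12-\tfrac2{20}-\tfrac2{10}=\tfrac15 .$$

This proves uniqueness, and it bounds the difference of the counter blocks by $2A\le10\|x-x'\|$.

The right side of (8) is thus $11$-Lipschitz on $\mathcal T$, and its norm is at most $\sqrt2A$. It remains $11$-Lipschitz when extended by zero to $\mathcal T_0$, which is at distance at least $3A/8$ from $\mathcal T$. Kirszbraun's theorem extends it to $\mathbb R^d$ with the same constant and with values in the $\mathsf R,\mathsf C$ blocks. Define $G(x)$ by projecting this extension onto the ball of radius $\varrho\|x_{\mathsf N}\|$. The projection adds at most $\varrho$ to the Lipschitz constant. ∎

#### 3) The loop

Let $s^k$ be a stack of $q$ vectors in $\mathbb R^d$, and let $\xi^k$ be a stack of fresh Laplace vectors. Suppose that, in the blocks $\mathsf R$ and $\mathsf C$,

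$$s^{k+1}=Bs^k+f\otimes G(r^k)+D\xi^k.\tag{9}$$

The *reading* is $r^k=\Lambda s^k+\Lambda'\xi^k$, and the *observation* is $o^k=\Omega s^k+\Omega'\xi^k$. All coefficient matrices are real and independent of $d$. The process depends on a parameter $a\in[0,\theta]$. We impose three conditions.

**(L1)** $B$ is Schur stable, and $\bar s=(I-B)^{-1}f$ satisfies $\Lambda\bar s=\Omega\bar s=1$. The eigenvalue $1$ of $B+f\Lambda$ is algebraically simple, and its other eigenvalues have modulus below $1$.

**(L2)** $s^0=\bar s\otimes g^0$, where $g^0=(0,A\mathfrak r^*1,Au_0,g^0_{\mathsf N})$ and $\|g^0_{\mathsf N}\|=2A/\varrho$. For each $k$, either $r^k=g^0$, or $r^k_{\mathsf N}$ is a noise block with coefficient at least $1/2$ plus an independent vector.

**(L3)** The sequence $y^k=r^k_{\mathsf I}$ depends only on $a$ and on the $\mathsf I$ entries of the noise. As a map into summable differences of sequences, it is $C$-Lipschitz in each such entry: changing one entry by $t$ gives $\sum_k|y^k-y'^k|\le C|t|$. Moreover,

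$$\mathbb E_{a=0}\cos(y^k/\theta)-\mathbb E_{a=\theta}\cos(y^k/\theta)\ge c\qquad\text{for }k\ge C .$$

We also allow a fixed finite set of *idle signals* $\Theta s^k+\Theta'\xi^k$ with $\Theta\bar s=0$. Equation (9) is required only at steps where all idle signals lie in $\mathcal T_0$.

**Lemma 5.** Assume (L1)–(L3) and (3). If $o^K$ is $(\epsilon,\delta)$-DP for all pairs of parameters at distance at most $M$, then (4) holds.

*Proof:* Since $\ell\ge3$, a small constant in (3) makes $K$ and $d$ as large as needed.

*Step 1: Phase reduction.* We separate phase and amplitude, as is standard for oscillators [19]. Put

$$z^k=\mathfrak r(s^k_{\mathsf R})/A,\qquad\zeta^k=\mathfrak r(\xi^k_{\mathsf R})/A,\qquad\psi^k=(\theta/A)\cos(y^k/\theta).$$

While (8) and (9) apply, $z^{k+1}=\mathcal Z(z^k,\psi^k,\zeta^k)$, where

$$\mathcal Z(z,\psi,\zeta)=Bz+fe^{\mathrm i\psi}\frac{\Lambda z+\Lambda'\zeta}{|\Lambda z+\Lambda'\zeta|}+D\zeta .$$

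This map commutes with a common rotation of $z$ and $\zeta$.

Choose $p$ with $p^\top(B+f\Lambda)=p^\top$ and $p^\top\bar s=1$. Then $\chi:=p^\top f\ne0$, because $B$ has no eigenvalue $1$. Let $V=\{v\in\mathbb C^q:\operatorname{Im}p^\top v=0\}$. Write $z^k=e^{\mathrm i\phi^k}(\bar s+v^k)$ with $v^k\in V$, and put $\nu^k=e^{-\mathrm i\phi^k}\zeta^k$. Then $\phi^0=0$, $v^0=0$, and

$$\phi^{k+1}=\phi^k+\omega(v^k,\psi^k,\nu^k),\qquad v^{k+1}=\Psi(v^k,\psi^k,\nu^k),\tag{10}$$

where

$$\omega=\operatorname{Arg}p^\top\mathcal Z(\bar s+v,\psi,\nu),\qquad\Psi=e^{-\mathrm i\omega}\mathcal Z(\bar s+v,\psi,\nu)-\bar s .$$

Both maps are smooth near the origin and vanish there. To first order,

$$\mathcal Z(\bar s+v,\psi,\nu)=\bar s+Bv+\mathrm if\big(\psi+\operatorname{Im}(\Lambda v+\Lambda'\nu)\big)+D\nu .$$

Since $p^\top(B+f\Lambda)\operatorname{Im}v=0$ on $V$, we obtain

$$\omega=\chi\psi+(\text{a real linear form in }\nu)+O(\|v\|^2+\psi^2+\|\nu\|^2).\tag{11}$$

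The derivative of $\Psi$ in $v$ at the origin is $v\mapsto B\operatorname{Re}v+\mathrm i(B+f\Lambda)\operatorname{Im}v$. By (L1) it is a strict contraction in some norm on $V$.

Thus there is $C$ such that, for all small $\kappa$, the following holds whenever $|\psi|,\|\nu\|_\infty\le\kappa$. The map $\Psi$ preserves the ball $\|v\|\le C\kappa$ in that norm and contracts there with a fixed ratio. Both $\Psi$ and $\omega$ are uniformly Lipschitz there, and $\omega=O(\kappa)$.

*Step 2: The counter follows the phase.* Let $\mathcal E$ be the event that, for all $k\le K$, we have $\|r^k_{\mathsf N}\|\ge2A/\varrho$, and every noise vector satisfies $|\mathfrak r(\xi_{\mathsf R})|\le\kappa A$ and $|\xi_{\mathsf C}|_u\le\kappa A$. Take $d$ large enough that $\theta/A\le\kappa$.

We claim that on $\mathcal E$ the idle signals lie in $\mathcal T_0$, and $r^k\in\mathcal T$ with

$$\phi(r^k)=\phi^k+\operatorname{Arg}(1+\Lambda v^k+\Lambda'\nu^k)=\phi^k+O(\kappa).$$

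Suppose the claim holds before time $k$. The error $E^t=s^t_{\mathsf C}/A-\bar s\otimes\Gamma(\phi^t)$ starts at zero, and for $t<k$ it obeys

$$E^{t+1}=BE^t+f\otimes\big(\Gamma(\phi(r^t))-\Gamma(\phi^t)\big)-\bar s\otimes\big(\Gamma(\phi^{t+1})-\Gamma(\phi^t)\big)+D\xi^t_{\mathsf C}/A .$$

Every forcing term is $O(\kappa)$ in $|\cdot|_u$. Stability of $B$ gives $|E^k|_u=O(\kappa)$ componentwise, uniformly in $k$. Step 1 gives $z^k=e^{\mathrm i\phi^k}\bar s+O(\kappa)$ and $|\phi^k|\le C\kappa k$.

Fix $\kappa$ small in terms of the coefficient matrices. Since $\Lambda\bar s=1$, $\Theta\bar s=0$ and $K\le\bar K$, these estimates prove the claim at time $k$. They also show that $o^K\in\mathcal T$, with

$$\frac A\theta\,\phi(o^K)=S:=\frac A\theta\Big(\phi^K+\operatorname{Arg}(1+\Omega v^K+\Omega'\nu^K)\Big).\tag{12}$$

We now bound $\Pr(\mathcal E^c)$. For a unit vector $u$ with $\|u\|_\infty\le\sqrt{2/m}$,

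$$\mathbb Ee^{t\langle u,\xi\rangle/\theta}=\prod_l(1-t^2u_l^2)^{-1}\le e^{2t^2}\qquad(|t|\le\sqrt m/2).\tag{13}$$

Each of the $O(K\bar K)$ projection bounds in $\mathcal E$ therefore fails with probability at most $Ce^{-c\kappa^2d}$.

By (L2), failure of $\|r^k_{\mathsf N}\|\ge2A/\varrho$ confines $m$ noise entries to a ball of radius $0.04\,\theta\sqrt m$ with an independent center. This ball has volume at most $(0.04\,\theta\sqrt{2\pi e})^m$, and the density is at most $(2\theta)^{-m}$. The probability is at most $e^{-m}$. For small $c_0$ we conclude that $\Pr(\mathcal E^c)\le e^{-cd}$.

*Step 3: Mean and fluctuation of the phase.* By Lemma 3, we may couple the entries of $\zeta^0,\dots,\zeta^K$ with independent rotation-invariant variables, independently of the $\mathsf I$ noise. Clip these variables radially at $\kappa$, and use them to define (10) and $S$ on the whole probability space. The identity (12) still holds outside an event of probability $e^{-cd}$.

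Given the $\mathsf I$ noise, $\phi^k$ depends only on earlier rotor noises. By rotation invariance, the $\nu^k$ are therefore i.i.d., centered, and independent of the $\mathsf I$ noise. We have $\mathbb E\|\nu^k\|^2\le C\theta^2/A^2$ and $|\psi^k|\le\theta/A$. Contraction then gives $\mathbb E\|v^k\|^2\le C\theta^2/A^2$. Summing (11) yields

$$\mathbb E_aS=\chi\sum_{k<K}\mathbb E_a\cos(y^k/\theta)+O(1+K/\sqrt d).$$

Hence (L3) implies

$$|\mathbb E_0S-\mathbb E_\theta S|\ge cK.\tag{14}$$

The variable $S$ is a function of $O(K)$ independent variables, namely the entries of $A\nu^k/\theta$ and of $\xi^k_{\mathsf I}/\theta$. By contraction and (L3), it is $C$-Lipschitz in each. All these variables have uniformly bounded exponential moments near zero, by (13) in the case of the rotor noise.

Reveal them one at a time. The martingale increment belonging to a variable $Y$ is at most $C(|Y|+\mathbb E|Y|)$ in absolute value. Thus $\mathbb E_ae^{t(S-\mathbb E_aS)}\le e^{CKt^2}$ for $|t|\le c$. Taking $t=\pm c\sqrt{\ell/K}$ gives, uniformly in $a$,

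$$\Pr\nolimits_a\{|S-\mathbb E_aS|\ge C_1\sqrt{K\ell}\}\le e^{-\ell}/2\tag{15}$$

for a constant $C_1$.

*Step 4: Testing.* Divide $[0,\theta]$ into $\lfloor c\sqrt{K/\ell}\rfloor\ge1$ equal intervals, with $c$ small. By (14), one interval has endpoints $a,a'$ whose means differ by at least $2C_1\sqrt{K\ell}$. Its length is at most $C\theta\sqrt{\ell/K}$.

Threshold $(A/\theta)\phi(o^K)$ midway between these means. By (12), (15) and $\ell\le cd$, this gives an event of probability at least $1-e^{-\ell}$ under $a$ and at most $e^{-\ell}$ under $a'$.

Join $a$ to $a'$ by $j=\lceil|a-a'|/M\rceil$ adjacent pairs. Iterating the privacy inequality gives

$$\tfrac12\le e^{j\epsilon}(e^{-\ell}+\delta/\epsilon)=2e^{j\epsilon-\ell}.$$

Since $\ell\ge3$ and $\epsilon\le1$, we get $j\epsilon\ge\ell/2$ and $(j-1)\epsilon\ge\ell/6$. Therefore

$$C\theta\sqrt{\ell/K}\ge|a-a'|\ge M\ell/(6\epsilon),$$

which is (4). ∎

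### D. Proof of Theorem 3

*Part (a):* Take $G$ from Lemma 4 with $\varrho=1/2$. For $a\in[0,\theta]$, let

$$F_1=x_1-G(x_2)-ae_{\mathsf I},\qquad F_2=x_2-x_1,\qquad F_j=x_j\quad(j\ge3).$$

These maps are $13$-Lipschitz, and each is the gradient of a cost that is quadratic in its own action. The NE has $x_1=x_2=ae_{\mathsf I}$. With $u_i=x_i-x_i^\star$, we have $\|G(x_2)\|\le\|u_2\|/2$, so

$$\langle F(x),u\rangle\ge\|u\|^2-\tfrac32\|u_1\|\|u_2\|\ge\|u\|^2/4 .$$

Start every agent at $(g^0,g^0,0,\dots,0)$. Translating all the games by this public vector gives $X^0=0$ and $\|x^\star\|\le C\theta\sqrt d$, as required.

The state $s=(x_{\cdot1},x_{\cdot2})$ evolves by

$$
\begin{aligned}
x^{k+1}_{\cdot1}&=(P-\tau e_1e_1^\top)x^k_{\cdot1}+\tau e_1\otimes\big(G(x^k_{12})+ae_{\mathsf I}\big)+P\xi^k_{\cdot1},\\
x^{k+1}_{\cdot2}&=(P-\tau e_2e_2^\top)x^k_{\cdot2}+\tau e_2\otimes x^k_{21}+P\xi^k_{\cdot2}.
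\end{aligned}
$$

This has the form (9), with $r^k=x^k_{12}$ and $o^k=\tilde x^k_{21}$.

The matrix $B$ is block triangular, with irreducible substochastic diagonal blocks that each have a deficient row. It is therefore stable. Also $\bar s=\mathbf 1$, and $B+f\Lambda$ is stochastic and primitive. This proves (L1). Condition (L2) holds because $r^0=g^0$, while $r^k$ contains the term $P_{11}\xi^{k-1}_{12}$ for $k\ge1$.

The $\mathsf I$ coordinate follows a stable linear system. Thus $y^k=y_0^k+a(1-\Lambda B^k\mathbf 1)$, where $y_0^k$ is a linear combination of noise entries with coefficients $\lambda_l$ that decay geometrically with their age. In particular,

$$\mathbb Ee^{\mathrm iy_0^k/\theta}=\prod_l(1+\lambda_l^2)^{-1}\ge c.\tag{16}$$

The gap in (L3) equals this product times $1-\cos(1-\Lambda B^k\mathbf 1)$, and the latter factor tends to $1-\cos1$. Stability gives the Lipschitz condition in (L3). Lemma 5 now proves (4).

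*Part (b):* We use a perturbation argument for Markov chains, as in [14], together with the following case of [18, Theorem 1.3].

> Suppose a Markov kernel $Q$ and a function $V\ge0$ satisfy $QV\le\rho V+b$, with $0<\rho<1$ and $b>0$. Suppose $Q(X,\cdot)\ge\sigma\nu$ on $\{V\le8b/(1-\rho)\}$, for a probability measure $\nu$ and $\sigma\in(0,1)$. Then $Q$ contracts differences of probability measures by the factor $1-\sigma(1-\rho)/3$ in the norm $\|\lambda\|_V=\int(1+\sigma V/(2b))\,d|\lambda|$.

Let $Q,Q'$ be the kernels of (2) for two adjacent games. Put $V(X)=\|X-X^\star\|_\pi/\theta$, using the NE of the first game. By Lemma 1 and $M\le\theta$, both kernels satisfy the drift condition with $\rho=1-c\eta$ and $b=C\sqrt d\ge1$. Hence $\mathbb E'V(X^k)\le e^{Cd}$ for all $k$.

On the stated sublevel set, $\|P^{-1}(T(X)-X^\star)\|_1\le C\theta d$. Therefore $Q(X,\cdot)\ge e^{-Cd}Q(X^\star,\cdot)$ there, and $Q$ contracts by a factor $1-e^{-Cd}$.

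The densities of $Q(X,\cdot)$ and $Q'(X,\cdot)$ agree within a factor $e^{CM/\theta}$, so

$$\|Q'(X,\cdot)-Q(X,\cdot)\|_V\le C(M/\theta)\,(1+QV(X)).$$

Finally, use the identity $Q'^K-Q^K=\sum_{k<K}Q'^k(Q'-Q)Q^{K-1-k}$. Summing the geometric series bounds the total variation distance between the outputs by $e^{Cd}M/\theta$. ∎

### E. Proof of Theorem 4

Take $G$ from Lemma 4. For $z=(z_1,\dots,z_n)\in\mathbb R^{nd}$, define

$$\mathcal C(z)=z-(G(z_1),0,\dots,0).$$

This compressor is $13$-Lipschitz and has relative error $\varrho$. For $a\in[0,\theta]$, let

$$F_1=x_1-a\sin(x_{2,\mathsf I}/\theta)\,e_{\mathsf I},\qquad F_j=x_j\quad(j\ge2).$$

These games are $2$-Lipschitz and strongly monotone with constant $1/2$. They all have NE $0$, and parameters at distance at most $M$ give adjacent games.

Take $s=(x_{\cdot1},h_{\cdot1})$, $r^k=\tilde x^k_{11}-h^k_{11}$ and $o^k=-\tilde x^k_{21}$. The idle signals are $\tilde x^k_{i1}-h^k_{i1}$ for $i\ne1$. When they lie in $\mathcal T_0$, only agent 1 makes a compression error. Outside the $\mathsf I$ coordinate, (1) then reads

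$$
\begin{aligned}
x^{k+1}_{\cdot1}&=(P-\tau e_1e_1^\top)x^k_{\cdot1}+(I-P)e_1\otimes G(r^k)+P\xi^k_{\cdot1},\\
h^{k+1}_{\cdot1}&=(1-\alpha)h^k_{\cdot1}+\alpha\big(x^k_{\cdot1}+\xi^k_{\cdot1}-e_1\otimes G(r^k)\big).
\end{aligned}
$$

*Condition (L1):* The matrix $B$ is block triangular and stable. Direct substitution gives $\bar s=(e_1-\mathbf 1,-\mathbf 1)$. Hence $\Lambda\bar s=\Omega\bar s=1$, and $\Theta\bar s=0$ for every idle signal.

To find the spectrum of $B+f\Lambda$, replace $G(r)$ by $x_{11}-h_{11}$ and remove the noise. The resulting system is block triangular, with three diagonal blocks.

- The entry $h_{11}$ is constant, which gives one eigenvalue $1$.
- The block for $x_{\cdot1}$ is $P$ with its first column replaced by $(1-\tau)e_1$. Its eigenvalues are $1-\tau$ and those of a proper principal submatrix of $P$. All have modulus below $1$, by irreducibility.
- The other entries of $h_{\cdot1}$ give the eigenvalue $1-\alpha$.

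*Condition (L2):* Set $s^0=\bar s\otimes g^0$, and start all other columns of $X$ and $H$ at zero. These initial values have norm at most $C\theta\sqrt d$. The reading $r^k$ contains the fresh noise $\xi_{11}^k$ with coefficient $1$.

*Condition (L3):* The compressor is lossless in the $\mathsf I$ coordinate. The second column is an autonomous stable linear system, and

$$y^k=y_0^k+aw^k,\qquad w^k=\sum_{t<k}b_{k-1-t}\sin(x^t_{12,\mathsf I}/\theta).$$

Here $b_0=\tau$ and the $b_t$ decay geometrically. The term $y_0^k$ is a stable linear filter of the first column's noise. It satisfies (16) and is independent of $w^k$. Stability and $a\le\theta$ give the Lipschitz condition.

For $k\ge2$, condition on all noise entries except $\xi^{k-2}_{12,\mathsf I}$. This entry affects $w^k$ only through the term $t=k-1$. For a $\mathrm{Lap}(1)$ variable $Y$, it follows that

$$|\mathbb Ee^{\mathrm iw^k}|\le\sup_{v\in\mathbb R}\big|\mathbb Ee^{\mathrm i\tau\sin(v+P_{11}Y)}\big|<1 .$$

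The last inequality holds because the modulus is continuous and periodic in $v$, and the random variable inside the expectation is nonconstant with modulus one. The gap in (L3) is therefore

$$\mathbb Ee^{\mathrm iy_0^k/\theta}\,\big(1-\operatorname{Re}\mathbb Ee^{\mathrm iw^k}\big)\ge c .$$

Lemma 5 proves (4). ∎
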